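\documentclass[10pt]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\title{Learning Semi-Deterministic Transducers from Positive Examples Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\out}{\mathrm{out}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\begin{abstract}
We prove that probabilistic semi-deterministic transducers can be learned from unaligned positive examples, without queries. The canonical transducer is recovered exactly, in time polynomial in the size of the target, the expected length of its runs, and the inverses of its least probabilities and of a separation parameter. Every semi-deterministic transducer is well separated for most choices of its probabilities. We also prove, with no separation assumption, that polynomially many random translations of a string determine all of its translations. This confirms a suggestion of Beros and de la Higuera.
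\end{abstract}

\maketitle

\section{Introduction}

A transducer describes a translation between two formal languages. The data available for learning one is usually a list of strings paired with translations. The list contains no incorrect translations, and it does not say which part of a translation was produced by which input letter.

Semi-deterministic transducers (SDTs), introduced by Akram \cite{akram}, read their input deterministically and choose each piece of output from a set of pairwise incomparable strings. One input may have exponentially many translations. Beros and de la Higuera \cite{bh} found a canonical form for SDTs and showed that they cannot be identified from an arbitrary enumeration of positive data. They gave a learning algorithm that uses \emph{translation queries}, which ask whether a given pair is correct. They closed by suggesting that, for probabilistic SDTs, statistics might replace the queries.

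We show that this is so, and at polynomial cost. The main result is Theorem \ref{main}. From independent examples it constructs a transducer which, on all but a small fraction of inputs, gives \emph{exactly} the set of correct translations, and which gives no translation on the others. If no transition of the target is too rare, it constructs the canonical SDT.

\subsection{Earlier work on learning}

\textsc{Ostia} \cite{ogv} identifies total subsequential functions from any sample that contains a characteristic set. A random sample may need exponential size to contain that set. With queries, one can learn subsequential transducers \cite{vilar}, their probabilistic versions \cite{ahe}, their versions with outputs in other monoids \cite{aristote}, and the relations of deterministic two-tape automata \cite{yokomori}.

Without queries, probabilistic transducers are trained by expectation-maximization \cite{ry} or by spectral methods. The spectral algorithm of \cite{bqc} needs aligned pairs, and its extension to unaligned pairs \cite{bcq} relies on a relaxation of rank minimization. We know of no earlier polynomial bound for learning from random unaligned pairs that allows arbitrary state graphs and empty outputs, even for subsequential transducers.

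The closest results concern one tape. Probabilistic deterministic automata are hard to learn in general \cite{kmrrss}. Ron, Singer and Tishby \cite{rst}, and then Clark and Thollard \cite{ct}, learned them in time polynomial in the inverse of a distinguishability parameter. Our main loop follows Clark and Thollard.

\subsection{Towards learning without alignments}

A one-tape learner studies a state by taking the examples that reach it and cutting off what has been read. For a transducer we do not know where to cut the output. We cannot wait for examples with a common input prefix, because every prefix leading to the state may be exponentially unlikely. Distinguishability alone does not overcome this (Theorem \ref{lpn}).

Three ideas are used. First, the expected length of the remaining output serves as a clock. It has the same value wherever a piece of output ends, and is larger by at least one inside the piece. This lets us factor a random output from the left. Second, we need not know when the output of the past ends and that of the future begins. When two paths reach the same state, whatever we factor beyond that point cancels in a free group. Third, the resulting group elements let us rewrite an example that took one path as an example that took another.

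Recording delays in a free group is standard \cite{bcps}. To keep errors from accumulating we round probabilities on a randomly shifted grid, a device used in \cite{sz,ilps}.

\section{Notation}

\begin{itemize}
\item $\Sigma$ and $\Omega$ are the input and output alphabets, $\lambda$ is the empty string and $\preceq$ is the prefix order. Every complete input ends with a marker $\#\notin\Sigma$.

\item A \emph{code} is a finite non-empty set of pairwise incomparable strings over $\Omega$. Its members are its \emph{leaves}, their prefixes are its \emph{nodes}, and its \emph{depth} is the greatest length of a leaf. The code $\{\lambda\}$ is \emph{trivial}. The product $A*B=\{vz:v\in A,\ z\in B\}$ of two codes is a code.

\item A \emph{law} is a probability distribution. If $P$ and $P'$ are laws on codes, $P*P'$ is the law of the concatenation of independent draws.

\item For a law $E$ on pairs $(x,y)$, let $E[u,v]=\Pr(u\preceq x\wedge v\preceq y)$. The \emph{prefix distance} is $d(E,F)=\sup_{u,v}|E[u,v]-F[u,v]|$.

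\item If $P$ is a law on a code, $P\cdot E$ is the law of $(x,zy)$, where $z\sim P$ and $(x,y)\sim E$ are independent. Note that $d(P\cdot E,P\cdot F)\le d(E,F)$.

\item Put $p_E(v)=E[\lambda,v]$. If $p_E(v)>0$, then $E/v$ is the law of $(x,v^{-1}y)$ given $v\preceq y$, and $p_E(b\mid v)=p_E(vb)/p_E(v)$.

\item Put $t_E(v)=\Ex[(|y|-|v|)\mathbf 1_{v\preceq y}]$. The \emph{clock} at $v$ is $m_E(v)=t_E(v)/p_E(v)$, the mean output length of $E/v$. Finally,
\[
\|E-F\|=\max\Big\{d(E,F),\ \sup_v|t_E(v)-t_F(v)|\Big\}.
\]
\end{itemize}

\section{Probabilistic transducers}

\begin{Definition}
A \emph{probabilistic semi-deterministic transducer} (PSDT) $G$ consists of the following.
\begin{enumerate}
\item A finite set of states, with an initial state $q_0$ and a halting state $\bot\ne q_0$.
\item For each state $q\neq\bot$ and each $a\in\Sigma\cup\{\#\}$, at most one transition from $q$ with input $a$. The transitions from $q$ have positive probabilities with sum $1$. A transition ends at $\bot$ exactly when its input is $\#$. Every state lies on a path from $q_0$ to $\bot$.
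\item An initial list of \emph{factors} and a list of factors on each transition. A factor is a law whose support is a code. Lists are finite and may be empty.
\end{enumerate}
An \emph{example} $(x,y)$ is generated by a random walk from $q_0$ to $\bot$. The input $x$ is the string read. The output $y$ is the concatenation of independent draws from the factors met, beginning with the initial list. We write $f_G(x)$ for the set of possible outputs on $x$. We write $D_q$ for the law of the pair generated from $q$, without the initial list. Two PSDTs are \emph{equivalent} if their examples have the same law.
\end{Definition}

With one factor on each transition and an empty initial list, this is an SDT of \cite{bh} equipped with probabilities. Lists make the description shorter but add no new functions $f_G$, since the initial list can be moved onto the transitions of a new initial state.

We may also let the last factor of each $\#$-transition have any finite support, since appending a new end marker to all outputs turns that support into a code. Our results therefore cover the $p$-subsequential transducers, which lie outside the class of \cite{bh}.

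In a canonical transducer, two states are merged if their futures agree after an initial piece of output is removed from each. The following condition says that no two states come close to this.

\begin{Definition}
States $q$ and $r$ are \emph{$\mu$-separated} if there are no laws $P,P'$ on codes and $F$ on pairs such that
\[
d(D_q,P\cdot F)<\mu\qquad\text{and}\qquad d(D_r,P'\cdot F)<\mu .
\]
\end{Definition}

Separation can come from the inputs or from the outputs.

\begin{Proposition}\label{criteria}
Each of the following implies that $q$ and $r$ are $\mu$-separated.
\begin{enumerate}
\item $|D_q[u,\lambda]-D_r[u,\lambda]|\ge2\mu$ for some $u$.
\item $d(D_q,D_r)\ge 2\mu$, and for each $s\in\{q,r\}$ there are a string $u$ and a letter $b$ with $|D_s[u,b]-D_s[u,\lambda]D_s[\lambda,b]|\ge3\mu$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Suppose $P,P',F$ witness a failure of separation. The laws $P\cdot F$ and $P'\cdot F$ have the same input law, which contradicts (1). If $P$ is non-trivial, the first output letter of $P\cdot F$ is independent of the input. The expression in (2) then vanishes for $P\cdot F$, so it is less than $3\mu$ for $D_q$. Thus (2) forces $P$, and likewise $P'$, to be trivial. This gives $d(D_q,D_r)<2\mu$, again a contradiction.
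\end{proof}

We gather the parameters into one number. The \emph{size} of $G$ is the sum of $|\Sigma|$, $|\Omega|$, the number of transitions, and the lengths of all strings in all factors.

\begin{Definition}\label{complexity}
Let $M\ge100$ be an integer. $G$ has \emph{complexity at most $M$} if
\begin{enumerate}
\item its size is at most $M$,
\item every string of every factor has probability at least $1/M$,
\item $\Ex(|x|+|y|)\le M$ under every $D_q$, and
\item any two distinct states are $1/M$-separated.
\end{enumerate}
\end{Definition}

Section \ref{related} shows that every PSDT is equivalent to one of finite complexity, and that (4) typically costs only a polynomial.

\section{Factoring labelled codes}

\begin{Definition}
A \emph{labelled code} is a code with a label on each non-empty node. In the product $A*B$, a node of $A$ keeps its label. If $v$ is a leaf of $A$ and $z\neq\lambda$, the node $vz$ takes the label of $z$ in $B$. A non-trivial labelled code is \emph{prime} if it is not a product of two non-trivial ones.
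\end{Definition}

Without labels, the next lemma is due to Perrin \cite{perrin}. It appears in \cite{bh} in terms of valid antichains.

\begin{Lemma}\label{free}
Every labelled code is a product of primes in exactly one way.
\end{Lemma}

\begin{proof}
Depth is additive, so a factorization exists. Let the weight of a node be the number of nodes extending it, itself included. Weight strictly decreases along each branch. Hence, if $C=A*B$, the leaves of $A$ are exactly the nodes of $C$ whose weight is the number of nodes of $B$.

Suppose that also $C=A'*B'$, where $B'$ has no more nodes than $B$. Each leaf of $A'$ then extends a leaf of $A$. Below every leaf of $A$, the leaves of $A'$ are picked out of the same labelled code $B$ by the same weight. Thus $A'=A*A''$ for some $A''$. If $A$ and $A'$ are prime, it follows that $A=A'$ and $B=B'$. Uniqueness follows by induction.
\end{proof}

We therefore treat labelled codes as words over the alphabet of primes, and as elements of the free group on that alphabet. The length of such a word is at most its depth.

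\section{The learning model}

\begin{Definition}\label{model}
An algorithm \emph{learns PSDTs from positive examples} if it has the following property. It is given $M$ and independent examples from a PSDT $G$ of complexity at most $M$. It runs in time polynomial in $M$, and with probability at least $1-1/M$ it outputs a PSDT $H$ such that
\begin{enumerate}
\item $f_H(x)=f_G(x)$ for every $x\in\dom(f_H)$,
\item the input of an example from $G$ lies in $\dom(f_H)$ with probability at least $1-1/M$, and
\item the laws of the examples of $G$ and $H$ have total variation distance at most $2/M$.
\end{enumerate}
\end{Definition}

Any desired accuracy and confidence are obtained by increasing $M$. Condition (1) goes beyond the usual requirements of distribution learning. It forbids every incorrect translation, however small its probability under $H$.

\section{Two classes that are not learnable}

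We first show that neither separation nor incomparability can simply be dropped. The \emph{noisy parity assumption} concerns a secret $s\in\{0,1\}^n$ and samples $(x,c)$. Here $x$ is uniform and $c$ is $\langle s,x\rangle\bmod 2$, flipped with probability $1/4$. The assumption is that no polynomial-time algorithm recovers $s$. The next proof adapts the automaton of \cite{kmrrss}.

\begin{Theorem}\label{lpn}
Replace condition (4) of Definition \ref{complexity} by the requirement that $d(D_q,D_r)\ge1/2$ for all $q\ne r$. Under the noisy parity assumption, no algorithm then learns PSDTs from positive examples.
\end{Theorem}

\begin{proof}
The transducer reads $n$ uniform bits. Its states are $\bot$ and the reachable pairs $(i,b)$, where $b$ is the partial inner product after $i$ bits. A transition from $(i,b)$ to $(i+1,b')$ outputs $o^{2+b'-b}$, where $o$ is a third letter. The $\#$-transition from $(n,b)$ outputs $o^{1-b}$ and then a noisy copy of $b$. Outputs from $(i,b)$ begin with exactly $2n+1-2i-b$ letters $o$, so these states are at distance $1$ from each other. They are at distance at least $1/2$ from $\bot$.

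An example is $(x\#,o^{2n+1}c)$, so examples can be made from noisy parity samples. Given $H$, predict the value of $c$ that $H$ makes more likely. Each $x$ on which this misses the true parity contributes at least $2^{-n-1}$ to the $\ell_1$ distance, which is at most $1/25$. The prediction is thus wrong on at most $2/25$ of all $x$. Comparing predictions at random pairs of inputs that differ only in position $i$, and taking a majority, recovers $s_i$.
\end{proof}

\begin{Theorem}
If factors may have arbitrary finite supports, then $M^{\Omega(\log M)}$ examples are needed for learning, whatever the running time.
\end{Theorem}

\begin{proof}
We use Prouhet's partition of the integers. Let $P_0$ and $P_1$ be uniform on the strings $o^j$, $j<2^k$, for which $j$ has an even, respectively odd, number of binary ones. Let $n=2^{4k}$. The transducer $G_i$ has one transition, which carries $P_i$ and then $kn$ factors uniform on $\{\lambda,o\}$. Its complexity is $2^{O(k)}$. The string $\lambda$ is an output of $G_0$ and not of $G_1$, so a learner must tell them apart.

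The generating functions of the two output lengths differ by
\[
2^{1-k}\prod_{i<k}\Big[(1-z^{2^i})\Big(\frac{1+z}{2}\Big)^{n}\Big].
\]
The coefficients of $(1-z)((1+z)/2)^n$ have $\ell_1$ norm at most $2/\sqrt n$. Each bracket therefore has norm at most $2^{i+1}/\sqrt n\le2^{-k}$. The two laws are within $2^{-k^2}$ of each other, and $\Omega(2^{k^2})$ examples are needed.
\end{proof}

\section{Learning without translation queries}

Throughout this section $G$ has complexity at most $M$, and
\[
\sigma=M^{-3},\qquad \rho=M^{-4},\qquad K=M^{9},\qquad \eta=M^{-20}.
\]
No attempt is made to optimize the exponents.

\subsection{Rounding the probabilities}

The learner chooses $\xi$ uniformly among the multiples of $\sigma$ in $[0,1)$. The \emph{label} of a number $p$ is $\lfloor Kp+\xi\rfloor$. Define
\[
I_j=\{p\in[1/M,1]:\ j+\sigma\le Kp+\xi\le j+1-\sigma\}.
\]
These intervals are shorter than $1/K$ and at least $2\sigma/K$ apart. A number at distance less than $\sigma/K$ from $I_j$ has label $j$.

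The \emph{branching probabilities} of a random string $Z$ are the positive numbers $\Pr(vb\preceq Z\mid v\preceq Z)$. The factors of $G$ have at most $M$ of them altogether, each at least $1/M$. Call $\xi$ \emph{good} if each lies in some $I_j$. Each excludes at most two values of $\xi$, so $\xi$ is good with probability at least $1-2M^{-2}$. The lemmas below assume that $\xi$ is good.

Each factor now defines a labelled code, in which the node $vb$ has the label of its branching probability. The primes of these codes are the \emph{primes of $G$}. For an input prefix $u$, let $\out(u)$ be the product of the labelled codes met while reading $u$, including the initial list. A word over the primes of $G$ is \emph{admissible} if its depth is at most $M$.

\begin{Definition}
A random string, or its law, \emph{fits} a labelled code $B$ if its support is $B$ and its branching probability at every node labelled $j$ lies in $I_j$. A law on pairs has \emph{type} $(B,F)$ if it equals $P\cdot F$ for some $P$ that fits $B$.
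\end{Definition}

\begin{Lemma}\label{fit}$ $
\begin{enumerate}
\item If independent strings fit $A$ and $B$, their concatenation fits $A*B$.
\item If $Z$ fits $A*B$, its prefix in $A$ fits $A$. Given that prefix, the rest of $Z$ fits $B$.
\item A mixture of laws that fit $B$ fits $B$.
\item Two laws that fit a labelled code of depth $h$ have $\ell_1$ distance at most $hM/K$.
\item If $Z$ fits a prime $A$ of $G$, then $\Pr(v\preceq Z)\ge1/(2M)$ for every node $v$ of $A$.
\end{enumerate}
\end{Lemma}

\begin{proof}
In (1) and (2) the branching probabilities are unchanged, and in (3) they are averaged. For (4), change the branching probabilities one level at a time. Each level costs at most $|\Omega|/K$. For (5), take a copy of $A$ inside the factor from which it comes. There, the product of the branching probabilities along $v$ is at least $1/M$. For $Z$, each of its at most $M$ terms changes by less than $1/K$.
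\end{proof}

In particular, the output produced while reading $u$ fits $\out(u)$. Given a prime of $G$, the learner can construct a law that fits it. At each interior node it chooses rational numbers in the prescribed intervals with sum $1$. This is possible because the true probabilities form a solution and the endpoints are rational.

\subsection{Estimates}

An \emph{estimate} $\hat E$ of $E$ is the empirical law of $N$ fresh draws. It is \emph{accurate} if $\|\hat E-E\|\le\eta$.

\begin{Lemma}\label{estimate}
An estimate is inaccurate with probability at most $2\,\Ex(|x|+|y|+1)^3/(N\eta^2)$.
\end{Lemma}

\begin{proof}
Apply Chebyshev's inequality to every $E[u,v]$ and every $t_E(v)$, and add. The variances of the first kind sum to at most $\Ex(|x|+1)(|y|+1)$. Those of the second kind sum to at most $\Ex(|y|+1)^3$.
\end{proof}

From any state, a walk takes more than $2M$ steps with probability at most $1/2$. Hence it takes more than $2Mj$ steps with probability at most $2^{-j}$. All fixed moments of $|x|+|y|$ under $D_q$ are therefore polynomial in $M$. Every law we estimate is obtained from some $D_q$ by adding at most $M$ output letters and possibly deleting some. So a polynomial $N$ makes each estimate accurate with probability at least $1-M^{-6}$.

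\subsection{Algorithms}

\subsubsection{Removing one prime}

\begin{Example}
Draw $0$, $10$ or $11$ with probabilities $1/2$, $1/4$ and $1/4$, and append $n$ fair bits. On all prefixes of non-negligible probability, the result looks like a string of fair bits. Thus $\{0,1\}$ appears to be a left factor, although it is not one. The clock detects the error, since $m(0)=m(10)=m(11)=n$ while $m(1)=n+1$.
\end{Example}

In the next algorithm, $\hat p$ and $\hat m$ stand for $p_{\hat E}$ and $m_{\hat E}$.

\begin{algorithm}[H]
\caption{PEEL}
\KwData{A finitely supported law $\hat E$.}
\KwResult{A labelled code, or failure.}
$V\leftarrow\{v:\hat p(v)\ge1/(4M)\}$\;
\For{$w\in V$}{
 $A_w\leftarrow$ the $\preceq$-minimal members of $\{v\in V:\hat m(v)\le\hat m(w)+1/2\}$\;
 say that $w$ \emph{passes} if, for all $v,v'\in A_w$:\\
 \quad (a) $\lambda\notin A_w$ and $\sum_{z\in A_w}\hat p(z)\ge1-\rho$,\\
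 \quad (b) $\|\hat E/v-\hat E/v'\|\le\rho$, and\\
 \quad (c) whenever $vzb,v'zb\in V$, the numbers $\hat p(b\mid vz)$ and $\hat p(b\mid v'z)$ have the same label or differ by at most $\sigma/K$\;
}
\lIf{no $w$ passes}{fail}
choose the lexicographically first passing $w$ among those with $\hat m(w)$ greatest\;
\Return $A_w$, with each node $vb$ given the label of $\hat p(b\mid v)$\;
\end{algorithm}

Only prefixes of pairs in the support of $\hat E$ matter, so PEEL runs in polynomial time.

Suppose that $E$ has mean output length at most $2M$ and that $\|\hat E-E\|\le3\eta$. For $v\in V$ we have $p_E(v)\ge1/(5M)$. Each statistic of $E/v$ is a statistic of $E$, of size at most $2M$, divided by $p_E(v)$. Therefore
\begin{equation}\label{cond}
\|\hat E/v-E/v\|\le3\eta\,(4M+40M^3)\le M^{-15}<\frac{\sigma}{2K}\qquad(v\in V).
\end{equation}
This also bounds the errors in $\hat m(v)$ and $\hat p(b\mid v)$.

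\begin{Lemma}\label{peel}
Let $E$ have type $(A*B,F)$, where $A$ is prime, $A*B$ is admissible, and $F$ is any law with mean output length at most $M$. If $\|\hat E-E\|\le3\eta$, then PEEL returns the labelled code $A$.
\end{Lemma}

\begin{proof}
Write $p$ and $m$ for $p_E$ and $m_E$. By Lemma \ref{fit}, every node $v$ of $A$ has $p(v)\ge1/(2M)$ and so lies in $V$. It also has $m(v)\le2M$. Every member of $V$ has positive probability under $E$, so it is a node of $A$ or extends a leaf of $A$.

For a leaf $v$, the law $E/v$ has type $(B,F)$. Given the string drawn from $B$, each statistic has expectation at most $2M$. By Lemma \ref{fit}(4), any two leaves satisfy
\begin{equation}\label{leaves}
\|E/v-E/v'\|\le 2M\cdot M^2/K=2M^{-6}.
\end{equation}
Let $R$ be the least clock value at a leaf. From an interior node, at least one more letter is needed to reach a leaf. Thus
\begin{equation}\label{gap}
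m(v)\in[R,R+2M^{-6}]\ \text{ at leaves of }A,\qquad m(v)\ge R+1\ \text{ at its other nodes.}
\end{equation}

We first show that a leaf $w$ passes. By \eqref{cond} and \eqref{gap}, $A_w=A$. Test (a) holds because $A$ has at most $2M$ leaves, of total probability $1$. Test (b) follows from \eqref{cond} and \eqref{leaves}. For (c), if $zb$ is a node of $B$, the two true probabilities lie in one interval $I_j$, and their estimates have label $j$. Otherwise $z$ extends a leaf of $B$. The two true probabilities are then the same branching probability of $F$, and their estimates differ by less than $\sigma/K$.

So PEEL returns some set $A'$, defined by a threshold at least $\hat m(w)+1/2$. Every leaf of $A$ has a prefix in $A'$. By minimality, every member of $A'$ is a node of $A$.

Let $v,v'\in A'$. By (b) and \eqref{cond}, $\|E/v-E/v'\|\le2\rho$. If $vz$ is a node of $A$, then $p_{E/v}(z)\ge1/(2M)$. It follows that $p_{E/v'}(z)\ge1/(3M)$ and
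\begin{equation}\label{same}
|m(vz)-m(v'z)|\le 3M\cdot2\rho\,(1+2M)<1/4 .
\end{equation}
We claim that $v'z$ is then also a node of $A$. This is clear for $z=\lambda$. Suppose it holds for $z$ and that $vzb$ is a node. Then $vz$ is interior, and by \eqref{gap} and \eqref{same} so is $v'z$. Since $v'zb$ has positive probability, it is a node.

By symmetry, the subtrees of $A$ below $v$ and $v'$ are the same. Their labels also agree. Otherwise two corresponding probabilities would lie in different intervals, and by \eqref{cond} their estimates would violate (c). Thus $A'$ is a left factor of the labelled code $A$. It is non-trivial by (a), so $A'=A$. The labels returned are correct by \eqref{cond}.
\end{proof}

PEEL will also be applied to laws that are not of this form. The next lemma controls what happens then. Let $E^A$ be the law obtained from $E$ by deleting from the output its prefix in $A$, if it has one. Note that if $E$ has type $(A*B,F)$, then $E^A$ has type $(B,F)$.

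\begin{Lemma}\label{sound}
Let $E$ have mean output length at most $2M$, and suppose PEEL returns $A$ on an accurate estimate of $E$. Then the mean output length of $E^A$ is smaller than that of $E$ by at least $1/2$. Moreover, $d(E,P\cdot E^A)\le6\rho$ for some law $P$ on $A$.
\end{Lemma}

\begin{proof}
Let $\epsilon$ be the probability that the output has no prefix in $A$. Since $|A|\le4M$, test (a) gives $\epsilon\le2\rho$. The first claim follows because $\lambda\notin A$. Put $P(v)=p_E(v)/(1-\epsilon)$. For some law $J$,
\[
E=(1-\epsilon)\sum_{v\in A}P(v)\;v\cdot(E/v)+\epsilon J,\qquad
E^A=(1-\epsilon)\sum_{v\in A}P(v)\;E/v+\epsilon J .
\]
By (b) and \eqref{cond}, $d(E/v,E^A)\le2\rho+\epsilon$ for each $v\in A$. Hence $d(E,P\cdot E^A)\le2\rho+2\epsilon$.
\end{proof}

\subsubsection{Comparing two states}

Suppose we can draw from a law $E$. Its \emph{chain} is computed as follows. Put $E_0=E$. At stage $i$, form an estimate $\hat E_i$. Stop if $i=M$ or if PEEL fails on $\hat E_i$. Otherwise let $A_{i+1}$ be the result of PEEL and put $E_{i+1}=E_i^{A_{i+1}}$.

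If $E$ has type $(B,D_q)$, its chain begins with the primes of $B$. The chain may go on after that, and the learner does not know where $B$ ends.

\begin{algorithm}[H]
\caption{COMPARE}
\KwData{Draws from two laws $E$ and $E'$.}
\KwResult{An element of the free group, or ``different''.}
compute the chains $(A_i,\hat E_i)$ of $E$ and $(A'_i,\hat E'_i)$ of $E'$\;
call $(j,j')$ a \emph{match} if $\|\hat E_j-\hat E'_{j'}\|\le2\eta$, unless $A_{j+1}$ and $A'_{j'+1}$ both exist and are equal\;
\lIf{there is no match}{\Return ``different''}
choose a match with $j$ least\;
delete the longest common suffix of the sequences $A_1\cdots A_j$ and $A'_1\cdots A'_{j'}$, leaving $\alpha$ and $\beta$\;
\Return $\alpha\beta^{-1}$\;
\end{algorithm}

\begin{Lemma}\label{compare}
Let $E$ and $E'$ have types $(B,D_q)$ and $(B',D_r)$, with $B$ and $B'$ admissible. Suppose all estimates are accurate. If $q\ne r$, COMPARE returns ``different''. If $q=r$, it returns $BB'^{-1}$.
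\end{Lemma}

\begin{proof}
Let $B$ and $B'$ consist of $k$ and $k'$ primes, so $k,k'\le M$. By Lemma \ref{peel}, the chains begin with these primes, $E_k=D_q$ and $E'_{k'}=D_r$.

Let $(j,j')$ be a match. Suppose $j<k$ and $j'<k'$. Then both chains continue. Also $\hat E'_{j'}$ is within $3\eta$ of $E_j$, so Lemma \ref{peel} gives $A'_{j'+1}=A_{j+1}$. This is excluded. Hence
\begin{equation}\label{past}
j\ge k\quad\text{or}\quad j'\ge k' .
\end{equation}

We show that a match forces $q=r$. By symmetry we may assume $j'\ge k'$. Applying Lemma \ref{sound} at most $M$ times gives a law $P'$ on a code with $d(D_r,P'\cdot E'_{j'})\le6M\rho$. Therefore
\[
d(D_r,P'\cdot E_j)\le6M\rho+4\eta<1/M .
\]
If $j\ge k$, we similarly have $d(D_q,P\cdot E_j)<1/M$ for some $P$, and we take $F=E_j$. If $j<k$, then $E_j=P\cdot D_q$ for some $P$, and we take $F=D_q$. In either case $F$ shows that $q$ and $r$ are not $1/M$-separated. So $q=r$.

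Conversely, suppose $q=r$. Let $s\ge0$ be greatest such that $A_{k+i}$ and $A'_{k'+i}$ exist and are equal for $1\le i\le s$. Then $E_{k+i}=E'_{k'+i}$ for $0\le i\le s$. In particular $(k+s,k'+s)$ is a match, and the chosen match $(j,j')$ has $j\le k+s$.

The mean output lengths of $E_j$ and $E'_{j'}$ differ by at most $4\eta$. Along each chain, the mean drops by at least $1/2$ per stage. If $j<k$, then $j'\ge k'$ by \eqref{past}, and the two means differ by at least $1/2$. So $j=k+i$ with $0\le i\le s$. Then $E_j=E'_{k'+i}$, and comparing means gives $j'=k'+i$. The two sequences are thus $B$ and $B'$ followed by the same $i$ terms, and the result is $BB'^{-1}$.
\end{proof}

\subsubsection{Redirecting examples}

The learner keeps a set of \textsc{red} states. Each has an access string $u_q$, with $u_{q_0}=\lambda$. It also keeps a set of \emph{known} transitions between \textsc{red} states. A known transition $e$ from $q$ to $r$ with input $a$ carries a \emph{delay} $g_e$. We say these data are \emph{correct} if the \textsc{red} states are distinct states of $G$ reached by their access strings, the known transitions belong to $G$, and
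\begin{equation}\label{delay}
g_e=\out(u_qa)\,\out(u_r)^{-1}.
\end{equation}

\begin{algorithm}[H]
\caption{SAMPLE$(q)$ and SAMPLE$(q,a)$}
\KwData{A \textsc{red} state $q$ and, optionally, a letter $a$.}
\KwResult{A pair of strings.}
draw examples $(x,y)$ until some prefix of $x$ leads to $q$ along known transitions (and is followed by $a$)\;
let $u$ be the shortest such prefix, and let $x'$ be what follows $u$ (or $ua$) in $x$\;
multiply the delays along $u$ and reduce the product to the form $\alpha\beta^{-1}$\;
let $y'$ be $y$ with its prefix in $\alpha$ replaced by an independent string that fits $\beta$\;
\Return $(x',y')$\;
\end{algorithm}

\begin{Lemma}\label{sample}
Suppose the data are correct. Then the law of SAMPLE$(q)$ has type $(\out(u_q),D_q)$. If the transition from $q$ on $a$ ends at $r$, the law of SAMPLE$(q,a)$ has type $(\out(u_qa),D_r)$.
\end{Lemma}

\begin{proof}
Let $u$ lead to a state $s$, and let $e$ be a known transition from $s$ to $s'$ on $b$. Then $\out(ub)=\out(u)\out(u_s)^{-1}\out(u_sb)$, so
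\[
\out(ub)\out(u_{s'})^{-1}=\out(u)\out(u_s)^{-1}g_e .
\]
By induction, the product formed by the algorithm is $\out(u)\out(u_q)^{-1}$. Its reduced form is $\alpha\beta^{-1}$, where $\out(u)=\alpha\omega$, $\out(u_q)=\beta\omega$ and $\omega$ is the longest common suffix.

Condition on the value of $u$. This event depends only on the input up to $u$. So $y=ZW$, where $Z$ fits $\alpha\omega$ and is independent of $(x',W)\sim D_q$. By Lemma \ref{fit}, the replacement turns $Z$ into a string that fits $\beta\omega$, still independent of $(x',W)$. Averaging over $u$ preserves the type, by Lemma \ref{fit}(3). For SAMPLE$(q,a)$, condition on $ua$ and append the independent output of the last transition to $Z$.
\end{proof}

The type in Lemma \ref{sample} is exact. This is why errors do not grow with the number of merges that an example passes through.

\subsubsection{The learning algorithm}

\mbox{}

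\begin{algorithm}[H]
\caption{LEARN}
\KwData{$M$ and a source of examples.}
\KwResult{\textsc{Red} states and known transitions with their delays.}
choose $\xi$ and make $q_0$ \textsc{red}\;
\While{among $M^2$ fresh examples some input leaves the known transitions}{
 let the first such input leave them at the state $q$, on the letter $a$\;
 run COMPARE on SAMPLE$(q,a)$ and SAMPLE$(r)$ for each \textsc{red} $r$\;
 \eIf{some $r$ yields a group element $g$}{
  add a transition from $q$ to $r$ on $a$ with delay $g$\;
 }{
  add a \textsc{red} state $r$ with $u_r=u_qa$, and a transition from $q$ to $r$ on $a$ with delay $1$\;
 }
}
\end{algorithm}

\begin{Lemma}\label{loop}
If all estimates are accurate, the data of LEARN are always correct and the loop is executed at most $M$ times.
\end{Lemma}

\begin{proof}
We use induction on the iterations. The strings $u_qa$ and $u_r$ use no transition twice, so $\out(u_qa)$ and $\out(u_r)$ are admissible. By Lemmas \ref{sample} and \ref{compare}, a comparison returns a group element exactly when $u_qa$ leads to $r$, and that element is \eqref{delay}. If none does, $u_qa$ leads to a new state, and \eqref{delay} equals $1$. Each iteration adds a new transition of $G$.
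\end{proof}

\subsubsection{Onwarding}

It remains to turn delays into outputs.

\begin{Lemma}\label{onward}
Suppose all estimates are accurate. After LEARN halts, one can compute in polynomial time a transducer whose outputs are words over the primes of $G$. It accepts exactly the complete inputs $x$ that follow known transitions, and it outputs $\out(x)$ on each of them.
\end{Lemma}

\begin{proof}
The state $\bot$ is \textsc{red}, since the last examples were read to the end. The chain of SAMPLE$(\bot)$ is exactly $\out(u_\bot)$, because PEEL fails when the output is always empty. Discard the states that have no known path to $\bot$. By \eqref{delay}, if $w$ follows known transitions $e_1,\dots,e_n$ from $q$ to $\bot$, then
\begin{equation}\label{value}
\out(u_qw)=g_{e_1}\cdots g_{e_n}\out(u_\bot).
\end{equation}
For each $q$, let $c_q$ initially be this word for a shortest $w$. Its length is at most $2M$. While there is a known transition $e$ from some $q$ to some $r$ with $c_q\not\preceq g_ec_r$, replace $c_q$ by the longest common prefix of $c_q$ and $g_ec_r$.

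The relations $\out(u_q)\preceq c_q$ are preserved. Indeed, they imply that $g_ec_r$ is a word beginning with $\out(u_qa)$, where $a$ is the input of $e$. Each step shortens a word, so the process ends after polynomially many steps. The word $c_\bot$ never changes.

Now $c_q^{-1}g_ec_r$ is a word, and we make it the output of $e$. We take $c_{q_0}$ as the initial output. Along a complete path the product telescopes to \eqref{value} with $q=q_0$.
\end{proof}

\subsection{Learnability of PSDTs}

\begin{Theorem}\label{main}
There is an algorithm that learns PSDTs from positive examples, in the sense of Definition \ref{model}. If every transition of $G$ is used by an example with probability greater than $1/M$, then with probability at least $1-1/M$ it also outputs the canonical SDT of $f_G$, with each output set written as a product of codes.
\end{Theorem}

\begin{proof}
Run LEARN and apply Lemma \ref{onward}. Give each prime a law that fits it. Estimate the probabilities of the retained transitions from $q$ using SAMPLE$(q)$, and scale them up to have sum $1$. This defines $H$. We bound the probability of failure, then the running time, and then verify the conclusions.

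The shift $\xi$ is bad with probability at most $2M^{-2}$. Fewer than $M^4$ estimates are made while all goes well, so one of them is inaccurate with probability at most $M^{-2}$. Now consider one of the at most $M+1$ tests of the loop condition. If an input leaves the known transitions with probability greater than $1/M$, the test misses this with probability at most $e^{-M}$. Call a transition \emph{light} if an input first leaves the known transitions through it with probability less than $M^{-6}$. The test selects a light transition with probability at most $M^2\cdot M\cdot M^{-6}=M^{-3}$.

As long as none of these failures has occurred, each call to SAMPLE accepts an example with probability at least $M^{-6}$. For SAMPLE$(q,a)$, this is because the selected transition is not light. For SAMPLE$(r)$ with $r\ne q_0$, it is because $r$ was created by such a transition and the set of known transitions only grows. The expected time up to termination or the first failure is therefore polynomial. We abort after $M^2$ times this bound, or if an operation is undefined. The total probability of failure is at most
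\[
4M^{-2}+(M+1)(e^{-M}+M^{-3})<1/M .
\]

Suppose there is no failure. The code underlying $\out(x)$ is $f_G(x)$, so Lemma \ref{onward} gives condition (1) of Definition \ref{model}. The last test of the loop gives condition (2).

A known transition has probability at least $M^{-7}$ at its state, since the state is visited at most $M$ times on average. Its estimate is thus positive, and its probability in $H$ is at least its probability in $G$ minus $\eta$. Couple the walks of $G$ and $H$. They part either when $G$ takes a transition missing from $H$, or otherwise with probability at most $M\eta$ per step. On a common input $x$, both outputs fit $\out(x)$, which has depth at most $M(|x|+1)$. By Lemma \ref{fit}(4), the total variation distance is at most
\[
1/M+M^2\eta+M^2(M+1)/K\le2/M .
\]
This is condition (3).

Finally, if every transition is used with probability greater than $1/M$, condition (2) shows that all transitions are known. Hence $f_H=f_G$. Erase the labels and factor each code into unlabelled primes, which can be done by comparing subtrees as in Lemma \ref{free}. This gives a subsequential transducer over a finite alphabet of primes. The canonical SDT of \cite{bh} is obtained from it by advancing longest common prefixes, moving the initial output onto the first transitions, and merging states with equal futures. These steps take polynomial time \cite{choffrut}.
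\end{proof}

\section{Related results}\label{related}

\subsection{Which transducers are separated}

The first result shows that Theorem \ref{main} places no restriction on the underlying SDT.

\begin{Theorem}\label{generic}
Take any SDT of size $s$, and give its output strings any probabilities that are at least $\gamma$. At each state with two or more transitions, choose the transition probabilities at random, independently of the other states. Suppose each single probability has a density bounded by $\phi$. Then with probability at least $1-\delta$, the resulting PSDT is equivalent to one whose complexity is polynomial in $s$, $1/\gamma$, $\phi$, $1/\delta$ and $L=\max_q\Ex_{D_q}(|x|+|y|)$.
\end{Theorem}

For example, a uniform choice of the transition probabilities has $\phi\le|\Sigma|$.

\begin{proof}
Let $\mu=\delta/(4s^2\phi)$. With probability at least $1-4s^2\phi\mu=1-\delta$, every chosen probability is at least $2\mu$, and any two of these states differ by at least $2\mu$ in the probability of some letter.

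Call a state \emph{forced} if it has exactly one transition. From each state, a fixed string $w$, possibly empty, leads to the first unforced state $r$. Whenever the initial list or a transition from an unforced state leads to a forced state, append to it the factors met along the corresponding $w$. Then remove the factors from the transitions of forced states, and merge states with the same pair $(w,r)$. The result is an equivalent PSDT of size $O(s^2)$, and $L$ has not increased.

Consider distinct states $(w,r)$ and $(w',r')$ with $|w|\le|w'|$. If $w=w'$, then for some letter $a$ the probabilities of the input prefix $wa$ differ by at least $2\mu$. If $w\ne w'$, the input prefix $w'$ has probability $1$ from the second state and at most $1-2\mu$ from the first. By Proposition \ref{criteria}, the states are $\mu$-separated.
\end{proof}

This construction does not decrease the least probability with which a transition is used. The second part of Theorem \ref{main} therefore applies with the bound for the original machine.

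\begin{Proposition}\label{finite}
Every PSDT is equivalent to one of finite complexity.
\end{Proposition}

\begin{proof}
Label codes by their exact branching probabilities. By Lemma \ref{free}, laws on codes then form a free monoid. Advance longest common prefixes in this monoid, so that the output laws of the paths from any one state to $\bot$ have no common non-trivial left factor. States with equal $D_q$ now have the same transition probabilities and outputs, and their successors have equal laws. Merge such states.

Suppose that distinct states $q$ and $r$ are not $\mu$-separated for any $\mu>0$. Then there are laws with $P_n\cdot F_n\to D_q$ and $P'_n\cdot F_n\to D_r$ in prefix distance. The probability of a single pair is a finite signed sum of prefix probabilities. So the convergence is pointwise, and hence in total variation. The sequences $P_n$, $P'_n$ and $F_n$ are therefore tight. Along a subsequence they converge to laws with $D_q=P\cdot F$ and $D_r=P'\cdot F$.

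The strings in the support of $P$ are pairwise incomparable. For each input $x$, the output law from $q$ is $P*F_x$, where $F_x$ is the output law of $F$ given $x$. Its support is a code, so the supports of $P$ and $F_x$ are codes. Thus $P$ is a common left factor and must be trivial. The same holds for $P'$. So $D_q=D_r$, a contradiction.
\end{proof}

\begin{Corollary}
The canonical SDT of every PSDT can be identified in the limit, with probability one, from positive examples and with no knowledge of any parameter.
\end{Corollary}

\begin{proof}
Run the algorithm of Theorem \ref{main} on fresh examples with $M=2^7,2^8,\dots$. By Proposition \ref{finite} and the Borel--Cantelli lemma, almost surely only finitely many runs fail.
\end{proof}

\subsection{Answering translation queries}

If the learner can obtain several random translations of one input, separation is unnecessary.

\begin{Theorem}\label{queries}
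Let $G$ satisfy conditions (1) and (2) of Definition \ref{complexity}, and let $x\in\dom(f_G)$. From independent translations of $x$, the set $f_G(x)$ can be computed as a product of codes, with probability at least $1-1/M$ and in time polynomial in $M$ and $|x|$.
\end{Theorem}

\begin{proof}
Put all the factors met while reading $x$ on the single transition of a new PSDT. Its size is at most $M'=M(|x|+2)$. Compute the chain of its examples, with $M'$ in place of $M$. By Lemma \ref{peel}, which does not use separation, the chain consists of the primes of $\out(x)$. It then stops, because no output is left.
\end{proof}

Membership in a product of codes is decided by reading from left to right. So Theorem \ref{queries} answers every translation query about $x$, including queries about translations of exponentially small probability. Any algorithm that learns SDTs from translation queries, such as that of \cite{bh}, can use instead a black box which returns a random translation of a given input or reports that there is none.

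The theorem depends on the next state being determined by the input. Suppose it could depend on the output as well. Given a deterministic automaton, a transducer could then read $a^n$, emit $n$ fair bits, and finish with the automaton's verdict on those bits. Answering translation queries from examples would learn the automaton under the uniform distribution. Daniely and Vardi \cite{dv} proved that even weak learning of this kind is impossible in polynomial time, assuming that local pseudorandom generators of every polynomial stretch exist.

\section{Conclusion}

Positive examples are enough to learn semi-deterministic transducers. The lengths of the outputs reveal how they factor, and delays between paths supply the missing alignment. What remains is the need to tell states apart, which is already present for one tape.

We leave two questions open. Some dependence on the least output probability is unavoidable for exact translation sets, but we do not know whether it is needed for closeness in total variation. We also do not know whether Theorem \ref{generic} has a counterpart that makes all deterministic two-tape automata learnable for most choices of their probabilities.

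\end{document}
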